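\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Ant}{Ant}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Visit}{\texttt{visit}}
\newcommand{\Extend}{\texttt{extend}}
\newcommand{\Null}{\textsc{Null}}

\title{Recursive Blocking for Latent Variable Causal Discovery:\\ Soundness by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal search with latent variables can require a great many conditional independence tests. The FCI Targeted-Testing algorithm (FCIT) of Ramsey, Andrews and Spirtes reduces their number by building conditioning sets with a recursive path-blocking procedure. Their main theorem states that any set this procedure returns blocks the paths between the two query variables.

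We prove that theorem, together with its corollary for adjacent variables, by one induction along a path. The proof uses no inducing paths, no maximality and no outside result. It covers both the printed pseudocode and an iterated version that retains the vertices it adds. For the iterated version we also prove completeness on maximal ancestral graphs.

The further claim that FCIT removes every spurious edge is false for the algorithm as specified. We give a counterexample, and a short proof that an amended algorithm, which performs more tests, returns the true partial ancestral graph.
\end{abstract}

\section{Introduction}

Observational studies seldom measure every common cause, and their samples are often selected. The Fast Causal Inference algorithm (FCI; \cite{sgs}) allows for both, at the price of testing many conditioning sets for each pair of variables. Greedy FCI (GFCI; \cite{gfci}) narrows this search by starting from the output of a score-based method. FCIT \cite{ras} narrows it further, using a procedure called \emph{recursive blocking} to read a few candidate sets from the paths of the current graph.

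Constructing separators from a graph is a well-studied problem. Geiger, Verma and Pearl \cite{gvp} decide d-separation by a reachability search, on which recursive blocking is modeled. Richardson and Spirtes \cite{rs} show that separation in an ancestral graph depends only on the vertices anterior to the query. Van der Zander, Li\'skiewicz and Textor \cite{zlt} use this to construct separators in linear time. The particular difficulty with recursive blocking is that its conditioning set changes during the search, so a path that was blocked when examined may open later.

The main theorem of \cite{ras} is the soundness of this procedure (their Theorem~1, restated in their Appendix~B). Their completeness and edge-minimality claims are derived from it. The only earlier argument we know is theirs. It takes four steps to argue that a surviving open path is an inducing path, which maximality forbids, and five more to treat adjacent endpoints. It relies on no collider of that path being activated through a descendant, which can fail (Trace~1 in the Appendix). We do not analyze the shape of the path at all. We show instead that the recursion would have followed it to its end.

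Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:rb} states the procedure. Section~\ref{sec:sound} contains the whole proof of the main theorem. The rest of Section~\ref{sec:theory} treats the claims that \cite{ras} derive from it, and the Appendix shows why some of these must be amended.

\paragraph{Contributions.}
\begin{itemize}
\item A single short proof of the soundness theorem and its adjacency corollary, valid for any graph (Theorem~\ref{thm:sound}).
\item A proof that the iterated procedure is complete on maximal ancestral graphs and stays within Possible-D-SEP (Theorem~\ref{thm:complete}).
\item Counterexamples to the edge-minimality theorem and the Coverage property claimed in \cite{ras}, and a correctness proof for an amended FCIT (Theorem~\ref{thm:fcit}).
\end{itemize}

\section{Graphical Preliminaries}\label{sec:prelim}

Graphs are finite, with at most one edge per pair of vertices. Each end of an edge carries a tail, an arrowhead or a circle. The vertices of a \emph{path} are distinct. An interior vertex of a path is a \emph{collider} if both its edges on the path have arrowheads at it, and a \emph{noncollider} otherwise. A \emph{collider path} has no noncolliders. We write $\Adj_G(v)$ for the neighbors of $v$, and $\An(\Z)$ for the vertices with a directed path, possibly of length zero, into $\Z$.

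A triple $\langle a,b,c\rangle$ on a path is \emph{open} given $\Z$ if $b$ is a noncollider outside $\Z$ or a collider in $\An(\Z)$. This is the \texttt{reachable} test of \cite{ras}. A path is \emph{open} if all its consecutive triples are open, and \emph{blocked} otherwise. A set containing neither $x$ nor $y$ \emph{separates} (m-separates) them if it blocks every path between them. Theorem~\ref{thm:sound} needs only these definitions.

A graph without circles is \emph{ancestral} if it has no directed cycle, no bidirected edge between a vertex and one of its ancestors, and no arrowhead at an endpoint of an undirected edge. It is a \emph{maximal ancestral graph} (MAG) if, in addition, every nonadjacent pair can be separated. Every directed acyclic graph (DAG) is a MAG. The \emph{partial ancestral graph} (PAG) of a MAG keeps the marks shared by all MAGs with the same separations, and has circles elsewhere. A graph is \emph{legal} if it is the PAG of some MAG. In a PAG, Possible-D-SEP$(y)$ consists of the vertices joined to $y$ by a path on which each triple is either a collider, or a triangle whose middle vertex is not a definite noncollider.

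A vertex $u$ is \emph{anterior} to $v$ if $u=v$ or some path from $u$ to $v$ has, on each edge, a tail at the end nearer $u$. We write $\Ant(\Z)$ for the vertices anterior to some member of $\Z$.

\paragraph{Key assumptions.}
These are used only for statements about FCIT.
\begin{itemize}
\item \textbf{Markov and Faithfulness.} The independences reported by the oracle are exactly the separations of a MAG $M$. Latent variables and selection bias are allowed.
\item \textbf{Markov initialization.} As in \cite{ras}, the score search returns the equivalence class of a DAG $H$ that is Markov to the distribution. Thus every separation of $H$ holds in $M$.
\end{itemize}

\section{The Recursive Blocking Procedure}\label{sec:rb}

The input is a graph $G$, distinct vertices $x$ and $y$, an initial conditioning set $\C$, and a set $\F$ of vertices not to be followed. Neither set contains $x$ or $y$. The procedure maintains one global set $\B$, initially $\C$.

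We write \Visit{} for \texttt{find\_path\_to\_target} of \cite{ras}, and call its outcomes \textsc{Blocked} and \textsc{Unblockable} \emph{success} and \emph{failure}. Its argument is the current path $q=\langle x,\dots,a,b\rangle$, where possibly $a=x$. We write $qc$ for $q$ followed by $c$. The procedure has two versions.

\begin{description}
\item[$\Extend(q)$.] List the neighbors $c$ of $b$, not on $q$ and not in $\F$, for which $\langle a,b,c\rangle$ is open given the current $\B$. Call $\Visit(qc)$ for each, in any order. Fail as soon as one call fails, and otherwise succeed.

\item[$\Visit(q)$.] If $b=y$, fail. If $b\in\B$ or $b$ is latent, return the outcome of $\Extend(q)$. Otherwise run $\Extend(q)$ and continue as follows.
\begin{itemize}
\item \emph{Printed version.} If it failed, fail. Otherwise add $b$ to $\B$, run $\Extend(q)$ again, remove $b$, and return the second outcome.
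\item \emph{Iterated version.} If it succeeded, succeed. Otherwise add $b$ to $\B$, run $\Extend(q)$ again, and return the second outcome, removing $b$ only on failure.
\end{itemize}

\item[\texttt{block\_paths\_recursively}.] A \emph{pass} calls $\Visit(\langle x,b\rangle)$ for each neighbor $b\ne y$ of $x$. If one of these calls fails, return \Null. The printed version returns $\B$ after one pass. The iterated version repeats passes until one leaves $\B$ unchanged, and then returns $\B$.
\end{description}

The printed version is the pseudocode to which Theorem~1 of \cite{ras} refers. It undoes every addition, so it can return only $\C$ or \Null. The prose of \cite{ras} describes instead a set that grows to a fixed point, and the iterated version makes that description precise. We claim no credit for its design. We recall similar control flow in the Tetrad software, but have not checked that code and make no claim about it. Retaining vertices without repeating the pass is unsound (Trace~1).

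\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Soundness of Recursive Blocking}\label{sec:sound}

\begin{theorem}[Soundness]\label{thm:sound}
Let $G$ be any graph, for instance a DAG, MAG or PAG. If either version of the procedure returns a set $\B^*$, then $\B^*$ blocks every path from $x$ to $y$ that has at least two edges and avoids $\F$.
\end{theorem}

\noindent\emph{Intuition.} A successful call that changes nothing has checked every continuation against the final set.

\begin{proof}
Say that a call to \Visit{} is \emph{quiet} if it succeeds and $\B=\B^*$ both when it starts and when it ends. Then:
\begin{quote}
$(*)$ The top-level calls of the last pass are quiet. In a quiet call, the first \Extend{} succeeds and the calls it makes are quiet.
\end{quote}
In the printed version this holds because every call restores $\B$, and success requires the first \Extend{} to succeed. In the iterated version a call removes only a vertex it has itself added, so it ends with a superset of the set it started with. Hence, if consecutive calls leave $\B$ unchanged overall, each of them does. Moreover, a successful call whose first \Extend{} failed has gained the vertex $b$, so it is not quiet. This proves $(*)$.

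Suppose that $\langle x=v_0,\dots,v_k=y\rangle$, with $k\ge2$, avoids $\F$ and is open given $\B^*$. The last pass makes a quiet call on $\langle v_0,v_1\rangle$. For $i<k$, a quiet call on $\langle v_0,\dots,v_i\rangle$ lists $v_{i+1}$ in its first \Extend, so by $(*)$ it makes a quiet call on $\langle v_0,\dots,v_{i+1}\rangle$. By induction there is a quiet call on the whole path. But a call on a path ending at $y$ fails.
\end{proof}

The driver printed in \cite{ras} passes no forbidden set to the recursion, so it runs with $\F=\varnothing$. That case is exactly their Theorem~1 and Corollary~1.

\begin{corollary}[Nonadjacent and Adjacent Cases]\label{cor:sound}
Suppose $\F=\varnothing$ and a set is returned. If $x$ and $y$ are nonadjacent, it blocks every path between them. If they are adjacent, it blocks every such path except the edge itself.
\end{corollary}

\begin{remark}
If $\F$ is passed on, the exception for paths through $\F$ is unavoidable: on $x\to a\to f\to y$ with $\C=\varnothing$ and $\F=\{f\}$, the procedure returns $\varnothing$. A cap on path length leaves the proof unchanged, provided a call that exceeds the cap fails. Some authors define separation in PAGs using only paths of definite status \cite{perkovic}. A connecting path in that sense is open in ours, so the theorem covers that convention too.
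\end{remark}

\subsection{Completeness of Recursive Blocking}

From here on we need one standard fact about ancestral graphs \cite[Section~3]{rs}. We include the usual proof.

\begin{lemma}\label{lem:anterior}
In an ancestral graph, let $p$ be a path between $u,v\notin\Z$ whose colliders all lie in $\Ant(\{u,v\}\cup\Z)$.
\begin{enumerate}
\item[(a)] Every vertex of $p$ lies in $\Ant(\{u,v\}\cup\Z)$.
\item[(b)] If no noncollider of $p$ is in $\Z$, then $\Z$ does not separate $u$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Leave a noncollider along an edge of $p$ that has a tail at it. No arrowhead meets an undirected edge, so we keep leaving by tails until we reach a collider or an endpoint. The noncollider is anterior to that vertex.

(b) Among paths satisfying the hypotheses, take $p$ with the fewest colliders. Suppose a collider $c$ lies outside $\An(\Z)$. Since $c$ has an arrowhead, anterior paths from $c$ are directed. So there is a directed path $r$ from $c$ to an endpoint, say $v$, and $r$ avoids $\Z$. Follow $p$ from $u$ until it first meets $r$, and then follow $r$. This path satisfies the hypotheses and has fewer colliders, a contradiction. Hence $p$ is open.
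\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Run the iterated version with $\F=\varnothing$ on a MAG over measured variables. It halts. If some superset of $\C$ separates $x$ and $y$, it returns a separating set $\B^*\supseteq\C$, and each vertex of $\B^*\setminus\C$ is joined to $y$ by a collider path.
\end{theorem}

\noindent\emph{Intuition.} Conditioning can fail only at a collider, so a failed call exhibits a collider path to $y$.

\begin{proof}
Each pass is finite, and each pass but the last enlarges $\B$, so the procedure halts.

Suppose $\Visit(q)$ fails, where $q$ ends at $b$. If $b\ne y$, then an $\Extend(q)$ begun with $b\in\B$ has failed, and it listed only continuations on which $b$ is a collider. Following these failed calls downward, we reach a call on a path $p$ from $x$ to $y$ that extends $q$, and whose interior vertices from $b$ onward are all colliders.

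Let $\A=\Ant(\{x,y\}\cup\C)$. We show that $\B\subseteq\A$ at all times. If this has held so far, then each collider of such a path $p$ lay in $\An(\B)\subseteq\A$ when its triple was listed, so $p$ lies in $\A$ by Lemma~\ref{lem:anterior}(a). A vertex $a$ is added only after a call on some $\langle x,\dots,a,b\rangle$ has failed. The resulting $p$ shows that $a\in\A$ and that a collider path joins $a$ to $y$.

If a top-level call fails, its $p$ is a collider path from $x$ to $y$ inside $\A$. By Lemma~\ref{lem:anterior}(b), no superset of $\C$ then separates $x$ and $y$. So under our hypothesis a set is returned, and it separates by Corollary~\ref{cor:sound}.
\end{proof}

Given a PAG, run the procedure on any MAG it represents. A collider of that MAG is never a definite noncollider of the PAG, and it is a collider there unless its triple is a triangle. Hence $\B^*\setminus\C\subseteq\text{Possible-D-SEP}(y)$, as Lemma~1 of \cite{ras} requires. That lemma does not hold without some such qualifications: the printed version returns \Null{} on $x\to b\to y$ with $\C=\varnothing$, and a run on the PAG itself can also miss a separator (Trace~2).

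\subsection{Edge-Minimality of the Returned PAG}

For an edge between $x$ and $y$, FCIT runs recursive blocking on the current PAG with $\C=\varnothing$. The set $\F$ ranges over sets of vertices taken from \emph{pre-discriminating} paths, those that could become discriminating if the edge were deleted. FCIT tests the sets $\B^*\setminus\mathbf D$, where $\mathbf D$ consists of common neighbors of $x$ and $y$. It reverts any deletion that leaves an illegal graph.

Theorem~2 of \cite{ras} asserts that no spurious edge survives. This does not follow from completeness, which concerns the graph being searched rather than $M$. The assertion is false for both versions of the procedure (Trace~2). Nor can any other sound blocking routine ensure that these tests include a separator for each spurious edge (Trace~3). The following lemma supplies a family of tests that does.

\begin{lemma}[Coverage]\label{lem:cover}
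Let $H$ be a DAG whose separations all hold in the MAG $M$. If $x\to y$ is in $H$ and $x,y$ are nonadjacent in $M$, then a subset of $\Adj_H(y)\setminus\{x\}$ separates them in $M$.
\end{lemma}

Claassen, Mooij and Heskes \cite[supplement, Lemma~10]{cmh} show that a subset of $\Adj_M(y)$ suffices when $x$ is anterior to $y$ in $M$. Lemma~\ref{lem:cover} is an analogue in which both the order and the neighbors are read from $H$, whose orientations may be wrong.

\begin{proof}
Put $\A=\Ant_M(\{x,y\})$ and $\mathbf S=(\A\cap\Adj_H(y))\setminus\{x\}$. Suppose a path $p$ from $y$ to $x$ in $M$ is open given $\mathbf S$. It lies in $\A$ by Lemma~\ref{lem:anterior}(a). It is not a collider path, since by Lemma~\ref{lem:anterior}(b) no set would then separate $x$ and $y$. Let $z$ be its first noncollider. Then $z\in\A\setminus\mathbf S$, so $y$ and $z$ are nonadjacent in $H$.

Order $H$ topologically. Let $\Z$ consist of the vertices, other than $y$ and $z$, that precede the later of these two. By the local Markov property $\Z$ separates $y$ and $z$ in $H$, and hence in $M$. But $x\in\Z$, so $\A\subseteq\Ant_M(\{y,z\}\cup\Z)$. The part of $p$ from $y$ to $z$ is a collider path in $\A$, contradicting Lemma~\ref{lem:anterior}(b).
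\end{proof}

For orientations we use, as \cite{ras} do, the theorem of Zhang \cite{zhang}: \emph{given the adjacencies of a MAG and one separating set for each nonadjacent pair, rules R0--R10, applied to closure from all-circle marks, produce its PAG.} To \emph{rebuild} from a table of separating sets, we join the pairs that have no entry and apply these rules.

\paragraph{Amended FCIT.}
Enter in a table a separating set in $H$ for each nonadjacent pair of $H$. Rebuild to obtain $G$, the PAG of $H$. Then, for each edge $x\to y$ of $H$, in any order:
\begin{enumerate}
\item Test the sets that FCIT proposes from $G$. If none gives independence, test the subsets of $\Adj_H(y)\setminus\{x\}$.
\item If some set gives independence, enter it in the table and rebuild. Replace $G$ by the result if that is legal. Keep the table entry in either case.
\end{enumerate}
Return $G$. The substantive changes are the fallback tests in step~1, and the postponement of an illegal deletion in step~2 where FCIT would discard it.

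\begin{theorem}[Correctness of Amended FCIT]\label{thm:fcit}
The output is a legal PAG whatever the tests report. Under the key assumptions it is the PAG of $M$.
\end{theorem}

\begin{proof}
Only legal graphs are ever assigned to $G$. Under the key assumptions every table entry is a separating set in $M$, and by Lemma~\ref{lem:cover} every nonadjacent pair of $M$ receives an entry. By Zhang's theorem the last rebuild produces the PAG of $M$, which is legal and therefore accepted.
\end{proof}

\subsection{Summary Corollary}

\begin{corollary}
Under the key assumptions, the output of amended FCIT is Markov to the distribution and has no edge between separable variables. Its orientations are sound and complete.
\end{corollary}

\section{Discussion and Conclusion}

The soundness of recursive blocking follows from its control flow alone, which is why one induction covers every class of graphs and both adjacency cases. Ancestral structure is needed only to show that a separator will be found.

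Theorem~\ref{thm:fcit} falls short of the efficiency sought in \cite{ras}, since its fallback can spend $2^{|\Adj_H(y)|-1}$ tests on an edge $x\to y$. We do not know whether some variant that uses only the targeted tests and reverts illegal deletions is correct. A proof would have to show that \emph{some} spurious edge is always removable, since by Trace~3 a given one need not be.

Lemma~\ref{lem:cover} also bears on the question, left open in \cite{ras}, of whether GFCI needs its Possible-D-SEP step. The step is unnecessary if conditioning sets are drawn from the adjacencies of the initial graph. The lemma does not address the version in which these sets shrink as edges are deleted.

\begin{thebibliography}{9}

\bibitem{cmh} T.~Claassen, J.~M. Mooij and T.~Heskes. Learning sparse causal models is not NP-hard. \emph{UAI}, 2013. arXiv:1309.6824; proof supplement, arXiv:1411.1557.

\bibitem{gvp} D.~Geiger, T.~Verma and J.~Pearl. d-Separation: from theorems to algorithms. In \emph{Uncertainty in Artificial Intelligence 5}, 1990.

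\bibitem{gfci} J.~M. Ogarrio, P.~Spirtes and J.~Ramsey. A hybrid causal search algorithm for latent variable models. \emph{PGM}, PMLR 52:368--379, 2016.

\bibitem{perkovic} E.~Perkovi\'c, J.~Textor, M.~Kalisch and M.~H. Maathuis. A complete generalized adjustment criterion. \emph{UAI}, 2015. arXiv:1507.01524.

\bibitem{ras} J.~Ramsey, B.~Andrews and P.~Spirtes. Efficient latent variable causal discovery: combining score search and targeted testing. arXiv:2510.04263, 2025.

\bibitem{rs} T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of Statistics}, 30(4):962--1030, 2002.

\bibitem{sgs} P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. Second edition, MIT Press, 2000.

\bibitem{zlt} B.~van der Zander, M.~Li\'skiewicz and J.~Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. \emph{Artificial Intelligence}, 270:1--40, 2019.

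\bibitem{zhang} J.~Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence}, 172:1873--1896, 2008.

\end{thebibliography}

\appendix

\section{Supplementary Traces}

No proof above depends on these examples. Throughout, $\C=\varnothing$. Traces~2 and~3 use two observations.

First, a pre-discriminating path for $\{x,y\}$ has at least three edges. Read from one of its ends, its second vertex is a collider adjacent to both $x$ and $y$.

Second, every Markov DAG contains the adjacencies of $M$. If $M$ contains $u\to v\leftrightarrow y\leftarrow t$, the DAG must also join $u$ to $y$ or $v$ to $t$. Otherwise both triples would be unshielded in the DAG. No separator of either outer pair can contain the middle vertex, so both would be colliders, and the edge between $v$ and $y$ would point both ways.

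\subsection*{Trace 1: One Retaining Pass Is Unsound}

Take the DAG with edges $x\to c\to d\to y$ and $c\leftarrow w\to y$, and run the iterated version with $\F=\varnothing$. In the first pass the call on $\langle x,c\rangle$ lists only $d$, because $c\notin\An(\varnothing)$. The call on $\langle x,c,d\rangle$ adds $d$ and succeeds, so the pass ends with $\B=\{d\}$. Now $x\to c\leftarrow w\to y$ is open, its collider having been activated through the descendant $d$. The second pass adds $w$, and the third changes nothing.

\subsection*{Trace 2: FCIT Can Retain a Spurious Edge}

Let $M$ have the edges
\[
x\to c\leftrightarrow y\leftarrow t,\qquad x\to a\leftarrow y,\qquad x\to b\leftarrow y,\qquad a\to b.
\]
This is a MAG in which $\varnothing$ separates $x$ and $y$. Form $H$ by replacing $c\leftrightarrow y$ with $c\to y$ and adding $x\to y$. In the order $x,t,c,y,a,b$, the $H$-parents of each vertex separate it in $M$ from its other predecessors, so $H$ is Markov. By the second observation no Markov DAG has fewer edges. Thus $H$ is a legitimate result of the score search.

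FCIT starts from the PAG of $H$. There the unshielded collider $\langle x,y,t\rangle$ gives $y\to a$ and $y\to b$ by rule R1. Rule R2 then puts arrowheads at $a$ and $b$ on their edges from $x$. The edge between $a$ and $b$ has two circles, since reversing it gives an equivalent DAG.

The only paths from $x$ to $y$ with three or more edges are $\langle x,a,b,y\rangle$ and $\langle x,b,a,y\rangle$. Neither has a collider in the PAG, so no path is pre-discriminating and $\F=\varnothing$. A set blocking these two paths must contain $a$ or $b$, and it then leaves $\langle x,a,y\rangle$ or $\langle x,b,y\rangle$ open. By Corollary~\ref{cor:sound}, both versions return \Null, from either endpoint, and FCIT has no set to test. All other adjacencies are true, so the graph never changes and the spurious edge remains.

The same argument gives \Null{} on the PAG of the subgraph of $M$ induced by $\{x,y,a,b\}$, although $\varnothing$ separates $x$ and $y$ in that subgraph.

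\subsection*{Trace 3: Coverage Fails for Every Sound Blocking Routine}

Let $M$ have the edges
\[
x\to c\to d\to e\to f,\qquad x\to d,\qquad c\leftrightarrow y\leftrightarrow f,\qquad t\to y.
\]
Again $M$ is a MAG in which $\varnothing$ separates $x$ and $y$. Form $H$ by directing both bidirected edges into $y$ and adding $x\to y$ and $e\to y$. The two graphs agree away from the childless vertex $y$, and $\{x,c,e,f,t\}$ separates $y$ from $d$ in $M$, so $H$ is Markov. The second observation, applied with $(u,v)=(x,c)$ and $(e,f)$, shows that no Markov DAG has fewer edges.

In the PAG of $H$ the only common neighbor of $x$ and $y$ is $c$, and its only other neighbor is $d$. That edge has no arrowhead at $c$, so no path is pre-discriminating and $\F=\varnothing$. Both $d$ and $e$ are unshielded noncolliders on $\langle x,d,e,y\rangle$. Any set blocking this path, in the PAG or in any MAG it represents, therefore contains $d$ or $e$. Dropping common neighbors removes neither. But in $M$ both are descendants of $c$, so every tested set leaves $x\to c\leftrightarrow y$ open. This refutes the Coverage property claimed in \cite{ras}, and their Proposition~1.

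\end{document}
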